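\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\def\reals{\mathbb{R}}
\def\tos{\rightrightarrows}
\def\cl{\mathop{\rm cl}}
\def\epi{\mathop{\rm epi}}
\def\sign{\mathop{\rm sign}}
\def\C{{\cal C}}
\def\E{{\cal E}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\K{{\cal K}}
\def\N{{\cal N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Closedness in stochastic programming\\ by scalar elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Pennanen's closedness theorem for convex
constraints on adapted processes. We turn the constraint into a cone and
eliminate the decision variables one real coordinate at a time. Each step is
the same one-dimensional argument. The proof needs no measurable selections,
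orthogonal projections, a priori bounds, dynamic programming or Koml\'os-type
theorems, and it does not use the measurability of the constraint.
\end{abstract}

\section{Introduction}

Fix a probability space $(\Omega,\F,P)$ and sigma-algebras
$\F_0\subset\dots\subset\F_T\subset\F$. Write $\N$ for the space of processes
$x=(x_0,\ldots,x_T)$ in which $x_t$ is an $\F_t$-measurable vector in
$\reals^{n_t}$, and put $n=n_0+\dots+n_T$. Given closed convex sets
$C(\omega)\subset\reals^n\times\reals^m$, we are interested in the set
\begin{equation}\label{C}
\C=\{u\in L^p(\Omega,\F,P;\reals^m)\,|\,\exists x\in\N:\ (x,u)\in C\text{ a.s.}\}
\end{equation}
of parameters for which the constraint can be met by an adapted strategy. In a
financial model, these are the claims that can be superhedged at no cost.

Pennanen~\cite[Theorem~8]{pen11} proved that $\C$ is weakly closed whenever the
strategies $x\in\N$ for which $(x,0)$ is almost surely a direction of recession
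of $C$ form a linear space. This is the theorem by which \cite{pen11} rules out
duality gaps, and it is the one we prove here.\footnote{Results of
\cite{pen11} and \cite{pp12} are numbered as in the arXiv versions. The formula
for the dual objective in \cite[Theorem~3]{pen11} is a separate matter. It
requires integrability conditions that are missing from its statement; see the
erratum \cite{pen16}, which leaves the closedness results intact.}

The original proof has three parts. It removes redundant directions by
projecting on random subspaces, as in Schachermayer~\cite{sch92,sch04} and
Pennanen and Penner~\cite{pp10}; constructing the subspaces takes a
representation theorem for sets of selections and repeated measurable
selection. It then proves an almost sure boundedness criterion by induction on
time. Finally, it passes to the limit with a version of Koml\'os' theorem.
Pennanen and Perkki\"o~\cite{pp12} and Perkki\"o~\cite{per14} extend the result
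to integral functionals. They construct the subspaces by dynamic programming
and retain the other two parts.

For conical models there is a shorter method, due to Kabanov and
Stricker~\cite{ks01} and Kabanov, R\'asonyi and Stricker~\cite{krs03}. It is
the closest to ours, and a recent instance can be found in
Schwab~\cite[Appendix~B]{sch26}. The method is an induction on time with a
second induction inside each period. If the portfolios of a period diverge, one
normalizes them and extracts a limiting direction along a random subsequence.
One then partitions $\Omega$ according to which component of the direction is
nonzero, cancels that component and starts again, checking that the components
cancelled earlier remain zero.

Our proof rests on the observation that all of this work on redundant
directions disappears if each real coordinate is given a period of its own. On
the real line, a diverging sequence has limiting direction $\pm1$, which spans
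the whole line. Where the variable diverges, it can therefore simply be set to
zero. Adding one coordinate reduces convex constraints to conical ones, so the
theorem follows by applying this one step $n$ times.

Random subsequences, normalization and cancellation along a reversible
direction are ideas of \cite{ks01,krs03}, and the passage to a cone is
classical; see Rockafellar~\cite[Section~8]{roc70}. Removing one variable at a
time goes back to Fourier--Motzkin elimination, and
R\'asonyi~\cite[Theorem~3.5]{ras26} similarly adds cones of static positions
one at a time. What we contribute is the reduction of the general theorem to a
single scalar lemma. We have not seen this reduction elsewhere, although we
have not been able to consult the monograph \cite{pp24}.

The paper has three further sections. Section~\ref{sec:el} proves the scalar
lemma and iterates it. Section~\ref{sec:cl} completes the proof of the theorem.
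These two sections use only basic measure theory and, to pass to the weak
topology, the Hahn--Banach theorem. Section~\ref{sec:app}, which is not needed
for the theorem, recovers the boundedness criterion of \cite{pen11} and, on
$L^p$, the lower semicontinuity theorem of \cite{pp12}.

\section{Scalar elimination}\label{sec:el}

Random variables that agree almost surely are identified. We write
$L^0(\reals^d)$ for the $\F$-measurable random vectors in $\reals^d$ and
$L^0(\G)$ for the real random variables measurable with respect to a
sigma-algebra $\G\subset\F$. A subset of $L^0(\reals^d)$ is {\em closed} if it
contains the limits of its almost surely convergent sequences. This is the same
as being closed in probability.

A set $\K\subset L^0(\reals^d)$ is a {\em $\G$-cone} if it is stable under
addition and under multiplication by nonnegative elements of $L^0(\G)$. If $\K$
is a closed $\G$-cone, $z^1,z^2,\ldots\in\K$ and
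$\tau:\Omega\to\{1,2,\ldots\}$ is $\G$-measurable, then
\begin{equation}\label{paste}
z^\tau:=\sum_{\mu=1}^\infty\chi_{\{\tau=\mu\}}z^\mu\in\K,
\end{equation}
since the partial sums belong to $\K$ and converge pointwise.

\begin{lemma}[Eliminating one variable]\label{lem:one}
Let $\K\subset L^0(\reals\times\reals^d)$ be a closed $\G$-cone such that
$(-a,0)\in\K$ whenever $a\in L^0(\G)$ and $(a,0)\in\K$. Then
\[
\K'=\{v\in L^0(\reals^d)\,|\,\exists a\in L^0(\G):\ (a,v)\in\K\}
\]
is a closed $\G$-cone.
\end{lemma}

\begin{proof}
It is clear that $\K'$ is a $\G$-cone. Let $(a^\nu,v^\nu)\in\K$ with
$a^\nu\in L^0(\G)$ and $v^\nu\to v$ almost surely. Put
$a=\limsup a^\nu$, with values in $[-\infty,\infty]$. The indices
\[
\tau^\nu=\min\{\mu\ge\nu\,|\,|\arctan a^\mu-\arctan a|<1/\nu\}
\]
are finite and $\G$-measurable. By \eqref{paste}, we may replace
$(a^\nu,v^\nu)$ with $(a^{\tau^\nu},v^{\tau^\nu})$. We then have $a^\nu\to a$
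and, since $\tau^\nu\ge\nu$, still $v^\nu\to v$.

Let $A=\{|a|=\infty\}\in\G$ and $s=\chi_A\sign a$. Since $\K$ is a closed
$\G$-cone,
\[
(s,0)=\lim_{\nu\to\infty}\frac{\chi_A}{1+|a^\nu|}\,(a^\nu,v^\nu)\in\K.
\]
By assumption $(-s,0)\in\K$ too, so
$(\beta s,0)=\beta^+(s,0)+\beta^-(-s,0)\in\K$ for every $\beta\in L^0(\G)$.
The choice $\beta=-sa^\nu$ gives $(-\chi_Aa^\nu,0)\in\K$. Adding
$(a^\nu,v^\nu)$, we get
\[
(\chi_{\Omega\setminus A}\,a^\nu,v^\nu)\in\K.
\]
This sequence converges almost surely to $(\bar a,v)$, where
$\bar a\in L^0(\G)$ equals $0$ on $A$ and $a$ elsewhere. Thus
$(\bar a,v)\in\K$ and $v\in\K'$.
\end{proof}

List the real coordinates of $x=(x_0,\ldots,x_T)$ in chronological order as
$\xi_1,\ldots,\xi_n$. Let $\G_i=\F_t$ when $\xi_i$ is a coordinate of $x_t$,
and let $\G_0=\F_0$. Then $\G_0\subset\dots\subset\G_n$, and $x\in\N$ means
that $\xi_i\in L^0(\G_i)$ for every $i$. For
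$\K\subset L^0(\reals^n\times\reals^d)$ and $k=0,\ldots,n$, define
\begin{multline*}
\K_k=\{(\xi_1,\ldots,\xi_k,v)\in L^0(\reals^k\times\reals^d)\,|\\
\exists\,\xi_i\in L^0(\G_i),\ i=k+1,\ldots,n:\ (\xi_1,\ldots,\xi_n,v)\in\K\}.
\end{multline*}
The coordinates $\xi_1,\ldots,\xi_k$ are treated here as parameters and need
only be $\F$-measurable. We have $\K_n=\K$ and
$\K_0=\{v\,|\,\exists x\in\N:\ (x,v)\in\K\}$.

\begin{lemma}[Eliminating all variables]\label{lem:all}
Let $\K\subset L^0(\reals^n\times\reals^d)$ be a closed $\F$-cone such that
$\{x\in\N\,|\,(x,0)\in\K\}$ is a linear space. Then $\K_k$ is a closed
$\G_k$-cone for every $k=0,\ldots,n$.
\end{lemma}

\begin{proof}
The claim holds for $k=n$. Suppose that it holds for some $k\ge1$. Let
$a\in L^0(\G_k)$ and $(0,\ldots,0,a,0)\in\K_k$, where the last zero is the
$v$-component. Then $(x,0)\in\K$ for some
$x=(0,\ldots,0,a,\xi_{k+1},\ldots,\xi_n)\in\N$. By linearity $(-x,0)\in\K$, so
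$(0,\ldots,0,-a,0)\in\K_k$. Hence Lemma~\ref{lem:one} applies to $\K_k$, with
$\xi_k$ as the scalar variable and $(\xi_1,\ldots,\xi_{k-1},v)$ as the
parameter. It shows that $\K_{k-1}$ is a closed $\G_k$-cone, and thus a closed
$\G_{k-1}$-cone.
\end{proof}

\section{The closedness criterion}\label{sec:cl}

For a nonempty closed convex set $C\subset\reals^d$, the {\em recession cone}
$C^\infty$ consists of the vectors $z$ with $c+\alpha z\in C$ for all $c\in C$
and $\alpha>0$. The next lemma is part of \cite[Theorem~8.2]{roc70}. We include
its proof for completeness.

\begin{lemma}[Homogenization]\label{lem:hom}
Let $C\subset\reals^d$ be nonempty, closed and convex. The closed convex cone
$\hat C=\cl\{\lambda(c,1)\,|\,\lambda\ge0,\ c\in C\}$ satisfies
\[
(z,1)\in\hat C\iff z\in C,\qquad (z,0)\in\hat C\iff z\in C^\infty.
\]
\end{lemma}

\begin{proof}
Let $\lambda^\nu\ge0$ and $c^\nu\in C$. If $\lambda^\nu(c^\nu,1)\to(z,1)$, then
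$z=\lim c^\nu\in C$. If $\lambda^\nu(c^\nu,1)\to(z,0)$, then
$c+\alpha z=\lim[(1-\alpha\lambda^\nu)c+\alpha\lambda^\nu c^\nu]\in C$ for all
$c\in C$ and $\alpha>0$. Conversely, $z\in C$ gives $(z,1)\in\hat C$ by
definition, and $z\in C^\infty$ gives $(z,0)=\lim(c+\nu z,1)/\nu\in\hat C$ for
any $c\in C$.
\end{proof}

We can now prove \cite[Theorem~8]{pen11}. Let $p,q\in[1,\infty]$ be conjugate
exponents, and pair $L^p$ with $L^q$ by $E[u\cdot y]$. A statement such as
``$z\in C$ a.s.''\ means that $z(\omega)\in C(\omega)$ outside a null set. This
makes sense without the measurability of $C$ assumed in \cite{pen11}.

\begin{theorem}\label{thm:cl}
Suppose that $C:\Omega\tos\reals^n\times\reals^m$ has closed convex values and
that $\{x\in\N\,|\,(x,0)\in C^\infty\text{ a.s.}\}$ is a linear space. Then
\[
\C^0=\{u\in L^0(\reals^m)\,|\,\exists x\in\N:\ (x,u)\in C\text{ a.s.}\}
\]
is closed in probability, and the set $\C=\C^0\cap L^p$ of \eqref{C} is
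$\sigma(L^p,L^q)$-closed.
\end{theorem}

\begin{proof}
We may assume that $\C^0$ is nonempty, so that $C$ is almost surely nonempty.
With $\hat C(\omega)$ as in Lemma~\ref{lem:hom}, the set
\[
\K=\{(x,u,\lambda)\in L^0(\reals^n\times\reals^m\times\reals)\,|\,
(x,u,\lambda)\in\hat C\text{ a.s.}\}
\]
is a closed $\F$-cone. By Lemma~\ref{lem:hom}, $(x,0,0)\in\K$ if and only if
$(x,0)\in C^\infty$ almost surely. Lemma~\ref{lem:all}, with $v=(u,\lambda)$,
thus shows that $\K_0$ is closed. By Lemma~\ref{lem:hom} again,
$\C^0=\{u\,|\,(u,1)\in\K_0\}$, so $\C^0$ is closed.

It follows that the convex set $\C^0\cap L^1$ is norm closed in $L^1$. By the
Hahn--Banach theorem, any $u\in L^p\setminus\C$ is strictly separated from it
by some $y\in L^\infty\subset L^q$. Hence $\C$ is $\sigma(L^p,L^q)$-closed.
\end{proof}

\begin{remark}
The closedness of $\K_0$ could also be derived from the result of \cite{krs03}
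on sums of cones, applied to $\K+(\N\times\{0\})$. That would leave the
difficulty inside the cited result. Section~\ref{sec:el} replaces its two
nested inductions, and the partitions of $\Omega$ that go with them, by a
single induction over the coordinates.
\end{remark}

\section{Some applications}\label{sec:app}

The basic financial example is the closedness result of \cite{sch92}.

\begin{example}[Liquid markets]
Let $s$ be an adapted price process in $\reals^d$, let $n_t=d$ and $m=1$, and
let
\[
C(\omega)=\Big\{(x,u)\,\Big|\,
u\le\sum_{t=0}^{T-1}x_t\cdot(s_{t+1}(\omega)-s_t(\omega))\Big\}.
\]
Here $C^\infty=C$, so the linearity condition concerns the strategies with
almost surely nonnegative gains. In the absence of arbitrage, these are the
strategies with zero gains, and they form a linear space. The claims that can
be superhedged at no cost therefore form a set that is closed in probability.
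\end{example}

The boundedness criterion \cite[Theorem~6]{pen11}, on which the original proof
depends, now follows from Lemma~\ref{lem:all}.

\begin{corollary}[Almost sure boundedness]
Suppose that $C:\Omega\tos\reals^n$ has closed convex values and that
${\cal S}=\{x\in\N\,|\,x\in C\text{ a.s.}\}$ is nonempty. Then
$\sup_\nu|x^\nu|<\infty$ almost surely for every sequence $(x^\nu)$ in
${\cal S}$ if and only if $\{x\in\N\,|\,x\in C^\infty\text{ a.s.}\}=\{0\}$.
\end{corollary}

\begin{proof}
For necessity, consider $\bar x+\nu x$ with $\bar x\in{\cal S}$ and $x$ an
adapted direction of recession. For sufficiency, let
$\K=\{(x,\lambda)\in L^0(\reals^n\times\reals)\,|\,(x,\lambda)\in\hat C
\text{ a.s.}\}$, which satisfies the assumptions of Lemma~\ref{lem:all}.
Suppose that a sequence $x^\nu=(\xi^\nu_1,\ldots,\xi^\nu_n)$ in ${\cal S}$ is
unbounded with positive probability, and let $k$ be the first coordinate for
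which this happens. For a suitable sign $\epsilon\in\{-1,1\}$, the set
$A=\{\sup_\nu\epsilon\xi_k^\nu=\infty\}\in\G_k$ has positive probability. Let
$\tau^\nu=\min\{\mu\,|\,\epsilon\xi_k^\mu\ge\nu\}$ on $A$ and $\tau^\nu=1$
elsewhere. Each $(\xi_1^\nu,\ldots,\xi_k^\nu,1)$ lies in the closed $\G_k$-cone
$\K_k$, and the first $k-1$ coordinates are almost surely bounded. So, by
\eqref{paste},
\[
(0,\ldots,0,\epsilon\chi_A,0)=\lim_{\nu\to\infty}
\frac{\chi_A}{1+|\xi_k^{\tau^\nu}|}\,
(\xi_1^{\tau^\nu},\ldots,\xi_k^{\tau^\nu},1)\in\K_k.
\]
This yields a nonzero $x\in\N$ with $(x,0)\in\K$, that is, with
$x\in C^\infty$ almost surely, a contradiction.
\end{proof}

Theorem~\ref{thm:cl} also applies to epigraphs. This gives
\cite[Theorem~9]{pp12} on $L^p$ without dynamic programming. The passage from a
closed set to an optimal strategy is the standard one, used for instance in
\cite[Theorem~4.1]{ras26}. Here, and only here, we need the theorem of
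Koml\'os~\cite{kom67}: every bounded sequence in $L^1$ has a subsequence whose
Ces\`aro means converge almost surely to an integrable function.

Let $f$ be a jointly measurable extended real-valued function on
$\reals^n\times\reals^m\times\Omega$ such that each $f(\cdot,\cdot,\omega)$ is
proper, convex and lower semicontinuous. Its recession function is defined by
$\epi f^\infty=(\epi f)^\infty$.

\begin{corollary}[Absence of a duality gap]
Suppose that $f(x,u,\omega)\ge u\cdot y(\omega)+b(\omega)$ for some $y\in L^q$
and $b\in L^1$, and that $\{x\in\N\,|\,f^\infty(x,0)\le0\text{ a.s.}\}$ is a
linear space. Then
\[
\varphi(u)=\inf_{x\in\N}Ef(x,u)
\]
is $\sigma(L^p,L^q)$-lower semicontinuous on $L^p$, and the infimum is attained
for every $u\in L^p$.
\end{corollary}

\begin{proof}
Subtracting $u\cdot y+b$ from $f$ changes $\varphi$ by a continuous affine
function and does not change $f^\infty(x,0)$. We may thus assume that $f\ge0$,
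in which case $\varphi$ is defined and convex on all of $L^1$. By
Theorem~\ref{thm:cl} with $C=\epi f$, the convex set
\[
\E=\{(u,\alpha)\in L^0(\reals^m\times\reals)\,|\,\exists x\in\N:\
f(x,u)\le\alpha\text{ a.s.}\}
\]
is closed. Let $u^\nu\to u$ in $L^1$ with $\varphi(u^\nu)\le\gamma<\infty$, and
choose $\alpha^\nu\ge0$ with $(u^\nu,\alpha^\nu)\in\E$ and
$E\alpha^\nu\le\gamma+1/\nu$. Along a subsequence, $u^\nu\to u$ almost surely
and the Ces\`aro means of $\alpha^\nu$ converge almost surely to an integrable
$\alpha$. Then $(u,\alpha)\in\E$ and, by Fatou's lemma, $E\alpha\le\gamma$. So
$Ef(x,u)\le\gamma$ for some $x\in\N$.

The level sets of $\varphi$ are therefore norm closed in $L^1$, and their
intersections with $L^p$ are $\sigma(L^p,L^q)$-closed as in the proof of
Theorem~\ref{thm:cl}. Taking $u^\nu=u$ and $\gamma=\varphi(u)$ gives attainment
when $\varphi(u)$ is finite. Otherwise every $x\in\N$ attains the infimum.
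\end{proof}

\end{document}
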